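# A short proof of global existence and value convergence for barrier methods combined with Hessian Riemannian gradient flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alvarez and López studied convex programs with $\mathcal C^1$ data by means of a gradient flow in which some constraints are enforced by a vanishing barrier, and others by the Hessian metric of a Legendre function $h$ with positive definite, locally Lipschitz Hessian. Their main theorem states that, under Slater's condition and with a nonempty bounded optimal set, the flow has a unique global strictly feasible trajectory, along which the objective tends to the optimal value. We give a short proof of the whole theorem under the same hypotheses. The Bregman inequality that yields value convergence also shows that $\nabla h$ grows at most linearly in time. This replaces the normal cone analysis of the original proof. Uniqueness is proved without Lipschitz continuity of the gradients of the data, a property that the original argument uses but the hypotheses do not imply.

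## 1 Introduction

This note concerns an interior dynamical system for the convex program

$$(P)\qquad v(P)=\min\{f(x)\mid Ax=b,\ x\in\overline C,\ g_j(x)\le 0,\ j\in I\}.$$

Here $I$ is finite, the functions $f,g_j:\mathbb R^n\to\mathbb R$ are convex and of class $\mathcal C^1$, and $C\subset\mathbb R^n$ is nonempty, open and convex. The matrix $A\in\mathbb R^{m\times n}$ has rank $m$, and the equality constraints may be absent.

Alvarez and López [2] treat the inequalities with a barrier $\theta$, such as $\theta(s)=-1/s$ for $s<0$, by setting

$$f_\varepsilon(x)=f(x)+\varepsilon\sum_{j\in I}\theta(g_j(x)/\varepsilon). \tag{1}$$

They treat the constraint $x\in\overline C$ with the metric $\nabla^2h$, where $h$ is a convex function whose gradient blows up at $\partial C$. Their main result [2, Theorem 3.1], restated with its hypotheses as Theorem 3.1 below, gives well-posedness and value convergence for the flow $\dot u=-\operatorname{grad}_hf_{\varepsilon(t)}(u)$ when $\varepsilon(t)$ decreases to $0$.

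The difficult point is that $u$ must not reach $\partial C$ in finite time. The equation prescribes only the component of $\frac{d}{dt}\nabla h(u)$ along $\ker A$, whereas the blow-up hypothesis concerns the full gradient. The proof in [2] bridges this gap by the method of Alvarez, Bolte and Brahic [1, Theorem 4.1]. One extracts a limit of the normalized gradients $\nabla h/\|\nabla h\|$. A first lemma places this limit in a normal cone of $\overline C$, and a second shows that its projection onto $\ker A$ is nonzero. One then integrates the equation against this projection, after bounding the gradients of the objective and of the barrier terms. Recent work on nonsmooth flows still refers to this method for global existence [7, Proposition 3.1], and we know of no other proof of the theorem of [2].

Our proof needs none of these steps. It uses the Bregman distance

$$D_h(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle\ \ge 0, \tag{2}$$

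whose derivative along the flow has to be estimated in any case to obtain value convergence. When $y$ is the *starting point* $u^0$, that estimate gives $D_h(u^0,u(t))\le\delta t$ for a constant $\delta$. Thus the tangent plane of $h$ at $u(t)$ passes at most $\delta t$ below the graph at $u^0$. It also stays below the graph over a ball around $u^0$, so its slope is $O(1+t)$. This bounds the full gradient $\nabla h(u(t))$, and hence $\partial C$ is never reached.

The ingredients are known. The two differential inequalities that we use, and the value estimate deduced from them, come from [1, 2]; see [5] for a discrete antecedent. The blow-up of $D_h(a,\cdot)$ at $\partial C$ for $a\in C$ is due to Bauschke and Borwein [3, Theorem 3.8], who applied it to Bregman projections. The ball argument by which we prove it is the usual proof of coercivity of a conjugate function (compare [10, Corollary 14.2.2]). Bregman distances to a *minimizer* appear in the existence results [1, Theorem 4.1] and [11, Theorem 2.5], where an added coercivity assumption makes them bound the norm of the trajectory. Our simplification consists in using the distance to the starting point to exclude the boundary, which requires no added assumption.

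We also complete the proof of uniqueness. In [2] it is obtained from the Cauchy–Lipschitz theorem, but for $\mathcal C^1$ data the vector field need not be locally Lipschitz (Example 4.2). We instead differentiate the Bregman distance between two solutions, following the relative entropy idea of Dafermos [6] and DiPerna [8].

Section 2 collects the hypotheses and the two textbook facts that we use. Section 3 contains the theorem and its proof, Section 4 gives some examples, and Section 5 has final comments.

## 2 Preliminaries

### 2.1 The Hessian metric and the Bregman distance

Let $h:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be convex and lower semicontinuous, with

$$(H_h;C)\quad\begin{cases}(a)\ \ \operatorname{int}(\operatorname{dom}h)=C;\\ (b)\ \ h\text{ is }\mathcal C^2\text{ on }C\text{ and }\nabla^2h\text{ is positive definite there};\\ (c)\ \ \nabla^2h\text{ is locally Lipschitz on }C;\\ (d)\ \ \|\nabla h(x^k)\|\to+\infty\text{ whenever }x^k\in C\text{ tends to a point of }\partial C.\end{cases}$$

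Write $(y,y')_x=\langle\nabla^2h(x)y,y'\rangle$ and $\mathcal A=\{x\mid Ax=b\}$. The Riemannian gradient of a function $\varphi$ at $x\in\mathcal A\cap C$ is the unique vector $\operatorname{grad}_h\varphi(x)\in\ker A$ such that

$$(\operatorname{grad}_h\varphi(x),y)_x=\langle\nabla\varphi(x),y\rangle\qquad\text{for all }y\in\ker A.$$

It solves a nonsingular linear system, so it depends continuously on $\nabla^2h(x)$ and $\nabla\varphi(x)$. Differentiating (2) gives, for $x,y\in C$,

$$\nabla_xD_h(y,x)=\nabla^2h(x)(x-y),\qquad \nabla_yD_h(y,x)=\nabla h(y)-\nabla h(x). \tag{3}$$

### 2.2 The barrier-gradient flow for (P)

Let $\mathcal F$ be the feasible set of $(P)$ and $S(P)$ its optimal set. Put $G=\{x\mid g_j(x)<0,\ j\in I\}$ and $\mathcal F^0=\mathcal A\cap C\cap G$. The remaining hypotheses of [2] are the following.

- $(H_P)$: The set $S(P)$ is nonempty and bounded, and $\mathcal F^0\ne\emptyset$.
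- $(H_\theta)$: The function $\theta:(-\infty,0)\to(0,+\infty)$ is convex and smooth ($\mathcal C^1$ suffices), with $\theta'>0$, $\theta(0^-)=\theta'(0^-)=+\infty$ and $\theta'(-\infty)=0$.
- $(H_\varepsilon)$: The function $\varepsilon:[0,+\infty)\to(0,+\infty)$ is $\mathcal C^1$, nonincreasing, and tends to $0$. We write $\varepsilon_0=\varepsilon(0)$.

The function $(\varepsilon,x)\mapsto f_\varepsilon(x)$ in (1) is $\mathcal C^1$ on $(0,+\infty)\times G$, is convex in $x$, and satisfies $f_\varepsilon\ge f$. It is also nondecreasing in $\varepsilon$: since $g_j(x)<0$, both factors of $\varepsilon\,\theta(g_j(x)/\varepsilon)$ are positive and increase with $\varepsilon$.

The Cauchy problem under study is

$$(B\text{-}GF;u^0)\qquad \dot u(t)=-\operatorname{grad}_hf_{\varepsilon(t)}(u(t)),\qquad u(0)=u^0\in\mathcal F^0.$$

We often omit the argument $t$ of $u$ and $\varepsilon$. By the definition of the gradient, every solution satisfies

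$$\langle\nabla^2h(u)\dot u+\nabla f_\varepsilon(u),y\rangle=0\qquad\text{for all }y\in\ker A. \tag{4}$$

We use two standard facts.

**(F1) Peano's theorem with continuation** [9, Chapter II, Theorems 2.1 and 3.1]. Let $\Omega$ be relatively open in $\mathcal A$, let $u^0\in\Omega$, and let $V:[0,+\infty)\times\Omega\to\ker A$ be continuous. Then $\dot u=V(t,u)$, $u(0)=u^0$, has a $\mathcal C^1$ solution $u:[0,T)\to\Omega$, with $T>0$, such that either $T=+\infty$ or $u(t)$ has no cluster point in $\Omega$ as $t\to T$.

**(F2) Bounded level sets** [10, Corollary 8.7.1]. If one sublevel set of a closed proper convex function is nonempty and bounded, then all its sublevel sets are bounded. Under $(H_P)$, the set $\{x\in\mathcal F\mid f(x)\le\alpha\}$ is therefore bounded for every $\alpha\in\mathbb R$.

## 3 Global existence, value convergence and uniqueness

**Theorem 3.1** (Alvarez and López [2, Theorem 3.1]). *Assume $(H_P)$, $(H_h;C)$, $(H_\theta)$ and $(H_\varepsilon)$, and let $u^0\in\mathcal F^0$.*

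*(i) Problem $(B\text{-}GF;u^0)$ has exactly one $\mathcal C^1$ solution $u:[0,+\infty)\to\mathcal F^0$.*

*(ii) The function $f_{\varepsilon(t)}(u(t))$ is nonincreasing in $t$, the solution $u$ is bounded, and $(\dot u,\dot u)_u$ is integrable on $[0,+\infty)$.*

*(iii) For every $a\in\mathcal F^0$ and $t>0$,*

$$f_{\varepsilon(t)}(u(t))\le f(a)+\frac1t\Big[D_h(a,u^0)-D_h(a,u(t))+\sum_{j\in I}\theta(g_j(a)/\varepsilon_0)\int_0^t\varepsilon(s)\,ds\Big]. \tag{5}$$

*As $t\to+\infty$, both $f_{\varepsilon(t)}(u(t))$ and $f(u(t))$ tend to $v(P)$, and all cluster points of $u(t)$ lie in $S(P)$.*

*Proof.* Let $u:[0,T)\to\mathcal F^0$ be a solution given by (F1) with $\Omega=\mathcal F^0$. Set $\alpha=f_{\varepsilon_0}(u^0)$ and $\delta=\alpha-v(P)$.

**Step 1: two inequalities.** Take $y=\dot u$ in (4). Since $f_\varepsilon$ is nondecreasing in $\varepsilon$ and $\dot\varepsilon\le0$,

$$\frac d{dt}f_\varepsilon(u)\le\langle\nabla f_\varepsilon(u),\dot u\rangle=-(\dot u,\dot u)_u\le0. \tag{6}$$

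Next take $y=u-a$, where $a\in\mathcal F^0$. By (3) and the convexity of $f_\varepsilon$,

$$\frac d{dt}D_h(a,u)=\langle\nabla f_\varepsilon(u),a-u\rangle\le f_\varepsilon(a)-f_\varepsilon(u). \tag{7}$$

From (6) we get

$$v(P)\le f(u)\le f_\varepsilon(u)\le\alpha\qquad\text{and}\qquad\int_0^T(\dot u,\dot u)_u\,dt\le\delta. \tag{8}$$

In particular $u$ is bounded, by (F2). So (ii) will follow from $T=+\infty$.

**Step 2: global existence.** For $a=u^0$, the right-hand side of (7) is at most $\delta$. Hence $D_h(u^0,u(t))\le\delta t$. Choose a closed ball $B\subset C$ with center $u^0$ and radius $r>0$, and let $M=\max_Bh-h(u^0)$. For $\|y\|\le r$, the inequality $D_h(u^0+y,u)\ge0$ reads

$$\langle\nabla h(u),y\rangle\le h(u^0+y)-h(u^0)+D_h(u^0,u).$$

Maximizing over all such $y\in\mathbb R^n$ gives

$$r\,\|\nabla h(u(t))\|\le M+\delta t. \tag{9}$$

Suppose that $T<+\infty$. Being bounded, $u(t)$ has a cluster point $x\in\mathcal F$ as $t\to T$. By (9) and $(H_h;C)(d)$, we have $x\in C$. By (8), we have $\varepsilon\,\theta(g_j(u)/\varepsilon)\le f_\varepsilon(u)-f(u)\le\delta$ for each $j$. Since $\varepsilon(T)>0$ and $\theta(0^-)=+\infty$, this rules out $g_j(x)=0$. Thus $x\in\mathcal F^0$, contrary to (F1). Therefore $T=+\infty$.

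**Step 3: value convergence.** Adding $t$ times (6) to (7), and using $\varepsilon\le\varepsilon_0$, we find

$$\frac d{dt}\big[t f_\varepsilon(u)+D_h(a,u)\big]\le f_\varepsilon(a)\le f(a)+\varepsilon\sum_{j\in I}\theta(g_j(a)/\varepsilon_0).$$

Integration over $[0,t]$ gives (5). Since $D_h\ge0$ and $\frac1t\int_0^t\varepsilon\to0$, it follows that $\limsup_{t\to+\infty}f_\varepsilon(u)\le f(a)$ for all $a\in\mathcal F^0$. Let $a$ tend to some $x^*\in S(P)$ along the segment $[u^0,x^*)$, which lies in $\mathcal F^0$ by convexity. We obtain $\limsup f_\varepsilon(u)\le v(P)$, and (8) then gives both limits in (iii). Cluster points are optimal because $\mathcal F$ is closed and $f$ is continuous.

**Step 4: uniqueness.** Let $z$ be another solution on an interval $[0,\tau]$, and put $e=z-u\in\ker A$. Using (3), and then (4) for both solutions with $y=e$, we get

$$\begin{aligned}\frac d{dt}D_h(z,u)&=\langle\nabla h(z)-\nabla h(u),\dot z\rangle-\langle\nabla^2h(u)\dot u,e\rangle\\ &=\langle\nabla h(z)-\nabla h(u)-\nabla^2h(z)e,\ \dot z\rangle-\langle\nabla f_\varepsilon(z)-\nabla f_\varepsilon(u),e\rangle.\end{aligned}$$

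The last scalar product is nonnegative because $f_\varepsilon$ is convex. The convex hull of $u([0,\tau])\cup z([0,\tau])$ is a compact subset of $C$. On it, $\nabla^2h$ is Lipschitz with some constant $L$, and its eigenvalues are at least some $\mu>0$. By Taylor's formula,

$$\|\nabla h(z)-\nabla h(u)-\nabla^2h(z)e\|\le\frac L2\|e\|^2\qquad\text{and}\qquad D_h(z,u)\ge\frac\mu2\|e\|^2.$$

Hence $\frac d{dt}D_h(z,u)\le\frac L\mu\|\dot z\|\,D_h(z,u)$. As $D_h(z,u)$ vanishes at $t=0$, Gronwall's lemma shows that it vanishes on $[0,\tau]$. So $z=u$. $\square$

**Remark 3.1.** If $\nabla f$, the $\nabla g_j$ and $\theta'$ are locally Lipschitz, the Cauchy–Lipschitz theorem applies as in [2], and Steps 1–3 are the entire proof. Step 4 serves only to reach the $\mathcal C^1$ generality in which the theorem is stated.

## 4 Some specializations and examples

Estimate (9) is more precise than strict feasibility, since it limits the speed at which the trajectory can approach $\partial C$. Keep the hypotheses of Theorem 3.1 and put $\rho(t)=(M+\delta t)/r$.

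### 4.1 Positive orthant and unit simplex

Let $C=\mathbb R^n_{++}$, with or without equality constraints such as $\sum_ix_i=1$. For $h(x)=\sum_i(x_i\log x_i-x_i)$, estimate (9) gives $u_i(t)\ge e^{-\rho(t)}$. For $h(x)=-\sum_i\log x_i$, it gives $u_i(t)\ge1/\rho(t)$.

**Example 4.1.** The linear order of growth in (9) is attained. Take $C=(0,+\infty)$, $f(x)=x$, $g_1(x)=x^2-1$ and no equality constraint. Then $\frac d{dt}h'(u)=-f_\varepsilon'(u)\le-1$, so that $|h'(u(t))|\ge t-|h'(u^0)|$.

### 4.2 Second-order cone

Let $C=\{(x_1,\bar x)\mid x_1>\|\bar x\|\}$ and $h(x)=-\log(x_1^2-\|\bar x\|^2)$ on $C$. Here

$$-\frac{\partial h}{\partial x_1}(x)=\frac1{x_1-\|\bar x\|}+\frac1{x_1+\|\bar x\|},$$

so (9) gives $u_1(t)-\|\bar u(t)\|\ge1/\rho(t)$.

### 4.3 A non-Lipschitz vector field

**Example 4.2.** Take $C=\mathbb R^2$, $h(x)=\frac12\|x\|^2$, $\mathcal A=\{x\mid x_2=0\}$, $f(x)=|x_1|^{3/2}$, $g_1(x)=x_1^2-1$ and $\theta(s)=-1/s$. With any $\varepsilon(\cdot)$ satisfying $(H_\varepsilon)$, all the hypotheses hold. The flow is

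$$\dot u_1=-\tfrac32\operatorname{sgn}(u_1)|u_1|^{1/2}-\frac{2\varepsilon^2u_1}{(1-u_1^2)^2}.$$

Its right-hand side is not Lipschitz near the point $0\in\mathcal F^0$. The Cauchy–Lipschitz theorem does not apply there, but Step 4 does.

## 5 Concluding remarks

The proof does not use the two limit conditions on $\theta'$ in $(H_\theta)$. It uses the Lipschitz condition $(H_h;C)(c)$ only in Step 4. Without that condition a global solution still exists, and every global solution satisfies (ii) and (iii).

On the other hand, Step 2 relies on the convexity of the objective through (7). It therefore does not replace the normal cone argument for the nonconvex objectives allowed in [1]. Nor does it address the convergence of $u(t)$ itself when $S(P)$ is not a singleton. For the related mirror descent iteration, such convergence can fail for a general Legendre function [4].
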